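# Aperiodic Oracles for Decentralized Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-of-Information (AoI) bandits measure a learning policy against an oracle that knows the channel statistics. For $M$ identical sources sharing channels of different quality, the usual oracle is a round-robin schedule. We ask whether an optimal schedule has to repeat at all. For $M\le3$, a schedule of period at most three is always optimal, and we determine it. For $M=4$, no bound on the period holds. For every $M\ge5$, there are instances on which no periodic schedule is optimal. These lie in a one-parameter family that we solve exactly, and on which the best schedule is optimal among all decentralized policies. As a consequence, every decentralized policy has a fixed instance on which its regret against the optimal schedule exceeds $\sqrt T/\log^3T$ infinitely often.

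## I. Introduction

The Age-of-Information (AoI) of a source [2] counts the time-slots since the monitor last heard from it. Prasad, Jain and Moharir [1] study $M$ identical sources that share $N$ unreliable channels without a controller. Their oracle rotates the sources through the best $M$ channels, and they bound the regret of a learning policy against it by $O(M^2N\log^2T)$. They also compare this oracle with other schedules of period $M$, and conjecture that it is always optimal.

Even if round-robin is not the best schedule, one expects the best schedule to repeat. The sources are interchangeable, and each of the best $M$ channels is used exactly once per slot. The model has no weights or prices from which an irrational frequency could obviously arise. We ask whether this expectation is correct: *is there always a periodic optimal schedule, and can its period be bounded in terms of $M$?*

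### A. Our Contribution

*Threshold for bounded periods:* The period can be bounded if and only if $M\le3$. We solve every three-source instance, and construct four-source instances that rule out any given bound.

*Aperiodic oracles:* For each $M\ge5$, we solve a family of instances in which one channel varies. The optimal schedule is Sturmian, and its frequency takes every value in $[0,1]$. At irrational frequencies, every periodic schedule is strictly sub-optimal.

*Lower bound on AoI regret:* On this family, AoI-aware decentralized policies cannot beat the best schedule. No decentralized policy has polylogarithmic regret against that schedule on every instance, even if it knows the order of the channels.

### B. Related Work

AoI bandits are studied in [3] for one source, in [4] with a central scheduler, and in [1] for decentralized sources. Our benchmark is stronger than that of [1], so our lower bound does not contradict the upper bound there.

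Cyclic schedules are optimal for several single-channel AoI problems without packet losses [5], [6]. For two heterogeneous sources with losses, [7] constructs evenly spread cyclic schedules that are nearly optimal. For one source choosing among blocklengths, [8] shows that periodic schedules can beat constant ones. We know of no earlier result on whether periodic optima exist in the model of [1].

The optimality of evenly spread binary sequences for convex costs is due to Hubbard [9] and Hajek [10]. The resulting devil's staircase appears in Bak and Bruinsma [11]. The last step in the proof of Theorem 3 follows these works. Sturmian optima also occur in queue routing [12], in costly observation of time series [13], and in the counterexample to the finiteness conjecture [14]. Those problems offer a free choice between two actions. Here all channel frequencies are fixed, and we must show that the optimal arrangement of the sources creates such a choice. Lower bounds that hold infinitely often on a fixed instance are familiar from statistical learning [15].

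## II. Setting

### A. Our System

There are $M$ sources and $N\ge M$ channels, with success probabilities $1\ge\mu_1>\dots>\mu_N>0$. We write $q_n=1-\mu_n$, and often name a channel by its failure probability.

In each slot, every source chooses a channel. Each chosen channel is acquired by one of the sources that chose it, uniformly at random. The source that acquires channel $n$ delivers an update with probability $\mu_n$, independently of everything else.

A source observes whether it acquired its channel and whether it delivered. Under a *decentralized policy*, its choices depend only on its identity, its own observations and a random seed, which may be shared. In particular, they may depend on its own AoI.

**Definition 1 (Schedule).** A *schedule* is a deterministic sequence of bijections, one per slot, from the sources to the best $M$ channels.

### B. Metric: Age-of-Information Regret

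The AoI $a_m(t)$ equals $1$ if source $m$ delivers in slot $t$, and $a_m(t-1)+1$ otherwise. We take $a_m(0)=1$. Other initial conditions change cumulative costs by $O(1)$.

Let $q^m_t$ be the failure probability that a schedule $\sigma$ assigns to source $m$ in slot $t$. The expected AoI satisfies $x_m(t)=1+q^m_tx_m(t-1)$, so the cumulative cost is
$$J_T(\sigma)=\sum_{m=1}^M\sum_{t=1}^Tx_m(t)=MT+\sum_{m=1}^M\ \sum_{1\le s\le t\le T}q^m_sq^m_{s+1}\cdots q^m_t. \tag{1}$$
The products that cross a given cut in time sum to at most $K_0=Mq_M^2/(1-q_M)^2$. By Fekete's lemma, there is a number $g$ such that
$$Tg-K_0\le\min_\sigma J_T(\sigma)\le Tg\qquad\text{for all }T. \tag{2}$$
The functions $J_T(\sigma)/T$ are locally Lipschitz in the instance, uniformly in $T$ and $\sigma$. Hence $g$ is continuous.

**Definition 2 (Optimality and AoI Regret).** A schedule $\sigma$ is *optimal* if $J_T(\sigma)/T\to g$. The *AoI regret* of a policy is
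$$\mathcal R(T)=\sum_{m=1}^M\sum_{t=1}^T\mathbb E[a_m(t)]-Tg.$$

## III. Analytical Results

### A. Oracle Policy

**Theorem 1 (At Most Three Sources).** *For $M=2$, alternation is optimal. For $M=3$, suppose that*
$$\frac{1+q_1}{1-q_1q_3}\le\frac1{1-q_2}\le\frac{1+q_3}{1-q_1q_3}. \tag{3}$$
*Then it is optimal to keep one source on channel 2 while the others alternate between channels 1 and 3. If (3) fails, round-robin is optimal.*

**Theorem 2 (Four Sources).** *Let $M=4$. For every $L$, there is an instance on which no schedule of period at most $L$ is optimal.*

**Theorem 3 (Five or More Sources).** *Let $N\ge M\ge5$. Consider the family in Section IV-B, where $q_M=\lambda$ ranges over an interval $I$ and the other channels are fixed. There is a continuous non-decreasing surjection $\rho:I\to[0,1]$ with the following properties.*

1. *The Sturmian schedule of frequency $\rho(\lambda)$ is optimal.*
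2. *Each rational in $(0,1)$ is attained on an interval of positive length, called its plateau. The plateaus have full measure in $I$, and every other value is attained once.*
3. *If $\rho(\lambda)$ is irrational, no periodic schedule is optimal.*

There are finitely many schedules of period at most $L$. By continuity, for every $M\ge4$ and every $L$, they are all sub-optimal on a non-empty open set of instances.

### B. Decentralized Learning

The next result applies to the instances that we construct for Theorems 2 and 3. It shows that the optimal schedule is the right oracle there.

**Theorem 4 (Feedback Does Not Help).** *Suppose that $Mq_M/(1-q_M)^2\le1/2$, and that $q_n\ge1/2$ for $n>M$. Then every decentralized policy satisfies $\mathcal R(T)\ge-K_0$ for all $T$.*

**Theorem 5 (Regret on a Fixed Instance).** *In the family of Theorem 3, every decentralized policy has a parameter $\lambda\in I$ for which*
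$$\mathcal R(T)>\sqrt T/\log^3T\qquad\text{for infinitely many }T.$$

The policy may know everything except $\lambda$. The order of the channels is the same throughout the family, and their gaps are bounded below.

## IV. Our Policies

This section describes the instances and schedules behind Theorems 2 and 3. The constant $\varepsilon>0$ is sufficiently small in terms of $M$. Channels $n>M$, if any, have fixed distinct failure probabilities in $[1/2,1)$.

### A. Long-Block Schedules for Four Sources

The best four failure probabilities are $0<b<c<d$. Set
$$b=\varepsilon,\quad \beta=\frac b{1-b},\quad \gamma=\frac{\varepsilon^2}2,\quad c=b+(1-b)\gamma,\quad d^*=\beta+\frac{c\gamma}{2c-\beta},$$
and take $d$ close to $d^*$.

A *block* is the word that a source plays between consecutive uses of the channel $0$. For $k\ge3$, define the schedule $\sigma_k$ by letting the block that starts in slot $t$ be
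$$db^kcc\ \text{ if }t\equiv0,\qquad d\ \text{ if }t\equiv1,\qquad dc\ \text{ otherwise}\pmod k.$$
Modulo $k$, these three kinds of block use $c$ in slots $\{1,2\}$, $\emptyset$ and $\{3,\dots,k\}$. They are followed by $0$ in slots $\{3\}$, $\{2\}$ and $\{4,\dots,k+1\}$. The channels $b$ and $d$ are also used once per slot, so $\sigma_k$ is a schedule.

### B. Sturmian Schedules for Five or More Sources

Let $c=4\varepsilon$, $\eta=\varepsilon^3$, $c'=c+\eta$ and $\lambda_0=c+2\eta$. Set
$$q_1=0,\qquad q_2=\theta,\qquad (q_{M-2},q_{M-1},q_M)=(c,c',\lambda).$$
We call the last three channels *weak*. If $M\ge6$, also set $q_3=e=2\varepsilon$ and $q_{3+i}=(2+i/M)\varepsilon$ for $1\le i\le M-6$. Put
$$(\alpha,\kappa,D)=\begin{cases}(1,1,1)&M=5,\\(1+e,e,2)&M\ge6,\end{cases}\qquad h(\lambda)=\alpha+\kappa\lambda .$$
Define $\theta$ and $\lambda_1$ by
$$\sqrt{h(\lambda_0)}=\frac{1+\theta}{1-\theta c},\qquad \sqrt{h(\lambda_1)}=\frac{1+\theta}{1-\theta c'}, \tag{4}$$
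and let $I=[\lambda_0,\lambda_1]$. Then $\theta=2\varepsilon+O(\varepsilon^2)$ if $M=5$, and $\theta=\varepsilon+O(\varepsilon^2)$ if $M\ge6$. Throughout $I$ we have $\lambda=c+O(\varepsilon^3)$.

**Definition 3 (Standard Schedule).** A schedule is *standard* if it has the following form, where $(p_t,r_t,s_t)$ is an ordering of the weak channels in each slot $t$.

- Two sources repeat the cycle $(\theta,s)$, in opposite phases.
- If $M=5$, three sources repeat $(0,p,r)$. If $M\ge6$, four sources repeat $(0,p,e,r)$. Their phases are distinct.
- For $4\le n\le M-3$, the user of channel $n$ moves next to channel $M+1-n$.

A source that reaches the letter $p$, $r$ or $s$ in slot $t$ uses $p_t$, $r_t$ or $s_t$, respectively.

**Definition 4 (Sturmian Schedule).** The *Sturmian schedule of frequency* $\rho\in[0,1]$ is the standard schedule with
$$p_t=\lambda,\qquad s_t=c+\eta\big(\lfloor(j+1)\rho\rfloor-\lfloor j\rho\rfloor\big),\qquad j=\lfloor t/2\rfloor .$$

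The first two groups of sources therefore share $c$ and $c'$, and the first group takes $c'$ in a fraction $\rho$ of the slots.

## V. Proofs

### A. Proof of Theorem 1

We first rewrite the cost relative to a reference channel. We then certify optimality with a potential function, as is usual in average-cost control.

**Lemma 1 (Energy).** *Fix $b\in(0,1)$. Put $z=1/(1-b)$, $\delta_q=(q-b)z$ and $\xi_m(t)=x_m(t)-z$. Using channel $q$ maps $\xi$ to $q\xi+\delta_q$, and*
$$J_T(\sigma)=Tz\Big(M+\sum_{n\le M}\delta_{q_n}\Big)+\sum_{m,t}\delta_{q^m_t}\,\xi_m(t-1)+O(1).$$

*Proof.* The first claim follows by substitution. It gives $\xi(t)-b\xi(t-1)=\delta_q+\delta_q\xi(t-1)/z$. Sum over slots and sources, and multiply by $z$. ∎

We call the double sum the *energy*. Changing the initial values of $\xi$ changes it by $O(1)$.

*Proof of Theorem 1.* Write $(a,b,c)=(q_1,q_2,q_3)$. By continuity, we may assume $a>0$. The channels act by the maps
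$$A\xi=a\xi+\delta_a,\qquad B\xi=b\xi,\qquad C\xi=c\xi+\delta_c,$$
and we write $Q$ for the map of channel $q$. From now on we use only that $a,b,c\in(0,1)$ and $\delta_a<0<\delta_c$. The differences $BA-AB$, $CA-AC$ and $CB-BC$ are then positive constants.

Start every source at $\xi=0$. It stays strictly between the fixed points $z_A<0$ of $A$ and $z_C>0$ of $C$. Given a non-increasing function $f$ on $(z_A,\infty)$ with primitive $V$, define
$$G_q(\xi)=\delta_q\xi+V(Q\xi)-V(\xi),\qquad\text{so that}\qquad G_q'(\xi)=Qf(Q\xi)-f(\xi).$$
Since $V$ is concave, it is bounded above on $(z_A,z_C)$. By telescoping, every schedule has energy at least $T\sum_q\inf G_q-O(1)$. A periodic schedule is therefore optimal if, along its periodic orbit, each channel $q$ is used only at minimizers of $G_q$.

Let $u$ be the fixed point of $CA$, and let $v=Au<u$. Condition (3) says that $v\le0\le u$.

**Case I: $v\le0\le u$.** Set $f=0$ on $[v,u]$. Extend it by $f(\xi)=Cf(C\xi)$ for $\xi<v$ and by $f(\xi)=Af(A\xi)$ for $\xi>u$. This defines a non-increasing step function.

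We have $G_c'=0$ for $\xi<v$. For $\xi>v$, we have $C\xi>u$, $AC\xi<\xi$ and $f(\xi)\le0\le u$. Hence
$$G_c'(\xi)=CAf(AC\xi)-f(\xi)\ge CAf(\xi)-f(\xi)\ge0.$$
So $v$ minimizes $G_c$, and symmetrically $u$ minimizes $G_a$. Finally, $G_b'(\xi)=bf(b\xi)-f(\xi)$ is non-positive for $\xi<0$ and non-negative for $\xi>0$. So $0$ minimizes $G_b$, and the stated schedule is optimal.

This also covers $M=2$: choose any reference $b$ with $v\le0\le u$, and omit $G_b$.

**Case II: $u<0$, that is, $CA(0)<0$.** The two round-robin orders have the same cost by (1). Their orbits satisfy
$$\xi_1=A\xi_3,\ \ \xi_2=C\xi_1,\ \ \xi_3=B\xi_2\qquad\text{and}\qquad\zeta_1=A\zeta_3,\ \ \zeta_2=B\zeta_1,\ \ \zeta_3=C\zeta_2 .$$
Since $CB>BC$, we have $\xi_3<\zeta_3$ and $\xi_1<\zeta_1$. Also,
$$\zeta_1=\frac{AC(0)}{1-abc}<\frac{CA(0)}{1-abc}=\xi_2<0.$$

Let $K=\zeta_1\xi_3=\zeta_2\xi_2>0$. Let $p$ be the negative solution of $p\cdot Ap=K$, and put $l=Ap$. The product $\xi\cdot A\xi$ decreases on the negative axis and exceeds $K$ at $\xi_3$. Thus $p>\xi_3$ and $l=K/p<\zeta_1$, which gives
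$$\xi_1<l<\zeta_1<\xi_2,\zeta_2<\xi_3<p<\min(0,\zeta_3). \tag{5}$$
Moreover, $Ql<p$ for $Q\in\{B,C\}$. Indeed $Bl<\zeta_2$, while $CAp<p$ follows from $CA\xi_3<\xi_3<p$.

Set $f(\xi)=K/\xi$ on $[l,p]$, and extend it to $(z_A,\infty)$ by $f(\xi)=Af(A\xi)$. Since $f(l)=p$ and $f(p)=l$, the extension is continuous and decreasing. By construction, $G_a$ is constant.

Fix $q\in\{b,c\}$. Expanding $G_q(\xi)+G_a(Q\xi)-G_a(\xi)-G_q(A\xi)$ gives
$$G_q(\xi)-G_q(A\xi)=\int_{AQ\xi}^{QA\xi}\big(\xi-f(y)\big)\,dy. \tag{6}$$
We claim that $G_q$ attains its minimum on the interval
$$S=\{\xi:\ Al\le\xi\le p,\ Q\xi\ge l\}\supseteq[l,p].$$

- If $\xi>p$, then $AQ\xi>l$, so (6) is positive. Applying $A$ repeatedly lowers $G_q$ until the point enters $S$.
- A point to the left of $S$ equals $A\xi$ with $\xi<p$, where either $\xi<l$ or $QA\xi<l$. In the first case $QA\xi<p$, so $f(QA\xi)>l>\xi$. In the second, $f(QA\xi)>p>\xi$. So (6) is negative, and applying $A^{-1}$ repeatedly lowers $G_q$ until the point enters $S$.

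The function $G_q$ is continuously differentiable. The points $l$ and $Q^{-1}p$ divide $S$ into three pieces, on which $G_q''/K$ equals, from left to right,
$$\frac1{(ay)^2}-\frac{q^2}{(QAy)^2}\ \ (y=A^{-1}\xi),\qquad \frac1{\xi^2}-\frac{q^2}{(Q\xi)^2},\qquad \frac1{\xi^2}-\frac{(aq)^2}{(AQ\xi)^2}.$$
Here we used $AQp<Ql<p$, which keeps all evaluations of $f'$ within $[l,p]$. The first and third expressions are positive because $AQ(0)<QA(0)<0$. The second is non-positive because $Q(0)\ge0$.

For $q=b$, the derivative $G_b'$ vanishes on the middle piece. Hence $G_b$ is minimal there, and by (5) this piece contains $\xi_2$ and $\zeta_1$.

For $q=c$, the left piece contains $\xi_1$ and the right piece contains $\zeta_2$. Both are critical points, since
$$f(\xi_1)=\zeta_3=Cf(\xi_2),\qquad f(\zeta_2)=\xi_2=Cf(\zeta_3).$$
As $G_c$ is convex on the outer pieces and concave on the middle one, one of these two points minimizes it. The corresponding round-robin order uses only minimizers, so it is optimal.

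**Case III: $v>0$.** Negate $\xi$ and every $\delta_q$, and exchange the names $a$ and $c$. This preserves the energy and gives Case II. ∎

### B. Proof of Theorem 2

We assign prices to the channels so that, at $d=d^*$, only three short blocks have zero reduced energy. For $d>d^*$, very long blocks do better.

Apply Lemma 1 to the instance of Section IV-A. The *charges* of the channels are $\delta_0=-\beta$, $\delta_b=0$, $\delta_c=\gamma$ and $\delta_d>\gamma$. Unrolling the recursion shows that the energy of a source is a *pair sum*: each pair of slots contributes the product of its two charges and of all failure probabilities strictly between them. A block $w$ therefore contributes the pair sum $U(w)$ of the word $0w0$.

Let $H(w)$ be the pair sum of $0w$, and let $\xi(w)$ be the value of $\xi$ after playing $0w$. Thus $\xi(\emptyset)=-\beta$ and $\xi(q)=q-\beta$. Define prices
$$\pi_0=-2\beta\xi(d),\qquad\pi_b=0,\qquad\pi_c=c\,\xi(d)-\beta\gamma,\qquad\pi_d=-\beta^2d,$$
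and let $\Pi$ be their sum. Put
$$r(w)=U(w)-\pi_0-\sum_i\pi_{w_i},\qquad \psi(w)=H(w)-\frac{\pi_0}2-\sum_i\pi_{w_i}.$$
With a tilde denoting reversal, splitting the pair sum gives
$$r(w\tilde w')=\psi(w)+\psi(w')+\xi(w)\xi(w'). \tag{7}$$
Using $\psi(\emptyset)=\beta\xi(d)$ and $\psi(wq)=\psi(w)+\delta_q\xi(w)-\pi_q$, we obtain, for every $d$,
$$\psi(d)=0,\qquad\psi(c)=-\xi(c)\xi(d),\qquad\psi(cc)=(2c-\beta)(d^*-d). \tag{8}$$
Consequently $r(d)=r(dc)=r(cd)=0$ for every $d$.

**Lemma 2 (Critical Instance).** *At $d=d^*$, every periodic schedule has average energy at least $\Pi$. Equality requires that every block is $d$, $dc$ or $cd$, and that every source which never uses $0$ uses only $b$.*

*Proof.* Write $\sim$ for asymptotic equality as $\varepsilon\to0$. We have
$$\xi(c)\sim-\varepsilon^2/2,\qquad\xi(d)-\gamma\sim\varepsilon^3/4,\qquad\xi(cc)-\gamma\sim-\varepsilon^3/2.$$
Also $\pi_d\sim-\varepsilon^3$, and $\psi(cc)=0$ gives $\pi_c=\xi(c)(\gamma-\xi(d))\sim\varepsilon^5/8$. We call the five words below *ends*. The table gives their leading terms, and its zeros are exact.

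| $w$ | $b$ | $d$ | $cb$ | $cc$ | $cd$ |
|---|---|---|---|---|---|
| $\psi(w)$ | $\varepsilon^3/2$ | $0$ | $\varepsilon^4/4$ | $0$ | $\varepsilon^3$ |
| $\xi(w)$ | $-\varepsilon^2$ | $\varepsilon^2/2$ | $-\varepsilon^3/2$ | $\varepsilon^2/2$ | $3\varepsilon^2/2$ |

Suppose that a source plays $bcb$ in slots $t-1,t,t+1$. The use of $b$ in slot $t$ is then *isolated*: its source uses $b$ in neither adjacent slot. Modify the reduced energy $r$ by adding $\varepsilon^5/6$ for each occurrence of $bcb$ and subtracting $\varepsilon^5/6$ for each isolated $b$. This does not increase the total over a period. It suffices to show that the modified value is positive except in the stated cases.

Consider first a block $wv\tilde w'$, where $w,w'$ are ends and $v$ may be empty. Regard each end as a single letter, of charge $\xi(w)$ or $\xi(w')$. Then $r$ equals $\psi(w)+\psi(w')$, plus the pair sum of this shortened word, minus the prices of the letters of $v$. We account for each negative contribution.

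- Negative pair terms involve an end $b$ or $cb$. They total $O(\varepsilon^4)$ and $O(\varepsilon^5)$ respectively, uniformly in $v$. The value $\psi$ of that end exceeds them together with any deduction for its letter $b$.
- A letter $c$ of $v$ contributes $-\pi_c$. If both its neighbours are $b$, it receives $\varepsilon^5/6>\pi_c$. Otherwise it is adjacent to a positive charge. Their pair term is at least $(1/4-o(1))\varepsilon^4$, and it is shared by at most two letters $c$.
- An isolated $b$ of $v$ lies between two positive charges. Their pair term is at least $(1/4-o(1))\varepsilon^5>\varepsilon^5/6$.

These comparisons are strict and use distinct terms. The total is therefore positive: either an end has $\psi>0$, or the pair term of the two ends is positive. The last two items also apply to a source that never uses $0$. Since $\pi_d<0$, its total per period is positive unless it uses only $b$.

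Up to reversal, the remaining blocks are $d$, $dc$ and those below, with leading terms computed from (7).

| $w$ | $\emptyset$ | $b$ | $c$ | $cb$ | $cc$ | $cbc$ | $ccc$ | $cdc$ |
|---|---|---|---|---|---|---|---|---|
| $r(w)$ | $\varepsilon^2$ | $2\varepsilon^3$ | $\varepsilon^3$ | $\varepsilon^3/2$ | $3\varepsilon^4/4$ | $\varepsilon^4/2$ | $3\varepsilon^5/8$ | $\varepsilon^3$ |

All of them remain positive after the modification. ∎

*Proof of Theorem 2.* Consider the finitely many schedules of period at most $L$. Those that attain equality in Lemma 2 have average energy $\Pi$ for every $d$. The others have average energy above $\Pi$ for all $d$ close to $d^*$.

Fix such a $d>d^*$. By (7) and (8), the average energy of $\sigma_k$ is
$$\Pi+\frac{r(db^kcc)}k=\Pi+\frac{(2c-\beta)(d^*-d)+b^k\xi(d)\xi(cc)}k.$$
This is below $\Pi$ for large $k$. ∎

### C. Proof of Theorem 3

An exchange argument first reduces the problem to standard schedules. We then compute their cost.

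Put $y_m(t)=1+q^m_{t+1}y_m(t+1)$, with $y_m(T)=1$. For a periodic schedule extended to all integer times, use the periodic solutions for both $x$ and $y$. In (1), the products of source $m$ that cross the cut after slot $t$ sum to $(x_m(t)-1)(y_m(t)-1)$. Exchanging the futures of $m$ and $m'$ at this cut therefore lowers the cost by
$$\big(x_m(t)-x_{m'}(t)\big)\big(y_m(t)-y_{m'}(t)\big). \tag{9}$$
Call a schedule *stable* if (9) is never positive.

Every minimizer of $J_T$ is stable. So is every optimal periodic schedule. Otherwise, perform a profitable exchange once every $n$ periods. The dependence of $x$ and $y$ on distant slots decays geometrically, so for large $n$ each exchange keeps at least half its gain. The average cost would fall below $g$, contradicting (2).

**Lemma 3 (Structure).** *For $\lambda\in I$, every stable schedule is standard, apart from a bounded number of initial and final slots.*

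*Proof.* Put the weak channels in one class, and every other channel in its own class. Distinct classes are separated by a constant multiple of $\varepsilon$. We have
$$x_m(t)=1+q^m_t+O(\varepsilon^2),\qquad y_m(t)=1+q^m_{t+1}+O(\varepsilon^2).$$
By stability, the sources can be listed with $x(t)$ non-decreasing and $y(t)$ non-increasing. The source in position $i$ then uses the class of channel $i$ in slot $t$, and the class of channel $M+1-i$ in slot $t+1$.

In particular, the three users of weak channels in slot $t$ had positions $1,2,3$ at time $t-1$, and used three distinct classes then. For these sources,
$$x_m(t)=1+c+c\,q^m_{t-1}+O(\varepsilon^3).$$
Their order is therefore preserved. Position $i\le3$ moves to position $M-3+i$, and then to the class of channel $4-i$. These are the transitions of Definition 3. ∎

Let $\varphi_k$ be the piecewise linear interpolation of the convex sequence $c^{k-j}c'^j$, $0\le j\le k$. Define
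$$E(\rho)=(1+\theta)^2\sum_{k\ge1}\theta^{k-1}\varphi_k(k\rho).$$

**Lemma 4 (Cost of a Standard Schedule).** *There is an affine function $\ell$ such that every standard schedule satisfies*
$$J_T\ge T\big[\ell(\lambda)+E(\hat\rho)-\eta h(\lambda)\hat\rho\big]-O(1),$$
*where $\hat\rho$ is the fraction of slots $t\le T$ with $s_t\ne c$. The Sturmian schedule of frequency $\rho$ has average cost $\ell(\lambda)+E(\rho)-\eta h(\lambda)\rho$.*

*Proof.* We read the indices of $p,r,s$ modulo $T$, which changes the sums below by $O(1)$.

A block of the second group contributes $\alpha(p_t+r_{t+D})+\kappa p_tr_{t+D}$ to (1), plus a constant. For the first group, the products whose first weak channel is in slot $t$ sum to
$$\Phi_t(s)=(1+\theta)^2\sum_{k\ge1}\theta^{k-1}s_ts_{t+2}\cdots s_{t+2k-2}.$$
All other terms contribute a constant $w_0$ per slot, independent of $\lambda$.

Now use $p_t+r_t+s_t=c+c'+\lambda$ and $pr=\lambda(p+r)-\lambda^2+(\lambda-p)(\lambda-r)$. With $\ell(\lambda)=w_0+\alpha\lambda+c'h(\lambda)$, we obtain
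$$J_T=T\ell(\lambda)+\sum_t\big[\Phi_t(s)-h(\lambda)(s_t-c)\big]+\kappa\sum_t(\lambda-p_t)(\lambda-r_{t+D})+O(1). \tag{10}$$

Suppose that $s_t=\lambda$ in exactly $n$ slots. Then at least $n$ indices have both $p_t\ne\lambda$ and $r_{t+D}\ne\lambda$. The last sum in (10), with its factor $\kappa$, is thus at least $\kappa n(\lambda-c')^2$.

Let $\hat s_t=\min(s_t,c')$. All factors in the products are at least $c$, so (4) gives
$$\sum_t\big[\Phi_t(s)-\Phi_t(\hat s)\big]\ge(1+\theta)^2\sum_kk(\theta c)^{k-1}\,n(\lambda-c')=h(\lambda_0)\,n(\lambda-c').$$
Since $h(\lambda)-h(\lambda_0)\le\kappa(\lambda-c')$, replacing $s$ by $\hat s$ and deleting the last sum does not increase (10).

A window $\hat s_t,\hat s_{t+2},\dots,\hat s_{t+2k-2}$ contains on average $k\hat\rho$ copies of $c'$. Jensen's inequality gives $\sum_t\Phi_t(\hat s)\ge TE(\hat\rho)$, which proves the bound.

For the Sturmian schedule, the last sum in (10) vanishes. Every window contains $\lfloor k\rho\rfloor$ or $\lceil k\rho\rceil$ copies of $c'$, with long-run average $k\rho$. As $\varphi_k$ is affine between these integers, the average of $\Phi_t$ is $E(\rho)$. ∎

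*Proof of Theorem 3.* Lemmas 3 and 4 give
$$g(\lambda)=\ell(\lambda)+\min_{0\le\rho\le1}\big[E(\rho)-\eta h(\lambda)\rho\big]. \tag{11}$$
By (4), $E'(0+)=\eta h(\lambda_0)$ and $E'(1-)=\eta h(\lambda_1)$. On $(0,1)$, the measure $E''$ is a sum of atoms. Each pair of integers $0<j<k$ contributes an atom at $j/k$ of mass
$$\frac{(1+\theta)^2\eta^2}{\theta cc'}\;k\,\omega(j,k),\qquad\text{where }\ \omega(j,k)=\theta^kc^{k-j}c'^j. \tag{12}$$
Thus $E$ is strictly convex, has a corner at every rational in $(0,1)$, and is differentiable at every irrational.

The minimizer $\rho(\lambda)$ in (11) is therefore unique, continuous, non-decreasing and onto $[0,1]$. The set where it takes a given value is an interval, whose length is the mass of $E''$ at that value divided by $\kappa\eta$. These lengths sum to $|I|$. This proves the first two claims.

An optimal periodic schedule is stable, hence standard, and its $\hat\rho$ tends to a rational number. By Lemma 4 and uniqueness, that number is $\rho(\lambda)$. This proves the third claim. ∎

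### D. Proof of Theorem 4

Call a slot *regular* if the choices form a bijection onto the best $M$ channels. From a run of a policy, form a random schedule $\hat\sigma$ by replacing the choices in each irregular slot with the identity assignment. Theorem 4 follows from (2) and the next lemma.

**Lemma 5 (Reduction to Schedules).** *Under the hypotheses of Theorem 4, $\sum_{m,t\le T}\mathbb E[a_m(t)]\ge\mathbb E[J_T(\hat\sigma)]$.*

*Proof.* Write $q=q_M$. Realize the outcomes with independent uniform variables $U_m(t)$: a source $m$ that acquires channel $n$ fails when $U_m(t)<q_n$. Let $\Lambda_{m,s}$ be the number of $t\in[s,T]$ such that $m$ delivers nothing in slots $s,\dots,t$. The cumulative AoI equals $MT+\sum_{m,s}\Lambda_{m,s}$.

Fix $m$ and $s$. Define a *forced run* that uses the same randomness as the real run, except that $m$ fails in every slot from $s$ on. If necessary, extend the policy arbitrarily to histories of probability zero.

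Let $Q_t$ and $Q'_t$ be the failure probabilities of the channels that $m$ chooses in the real and forced runs. Let $\tau$ and $\tau'$ be the first irregular slots in $[s,T]$ in these runs, or $T+1$ if there is none. Let $\phi$ be the probability that $m$ would deliver nothing given the forced run's choices in slot $\tau'$, with $\phi=0$ if $\tau'=T+1$.

The forced run is independent of $(U_m(t))_{t\ge s}$. The real run follows it as long as $U_m(t)<Q'_t$. Hence
$$\mathbb E[\Lambda_{m,s}]\ge\mathbb E\Big[\sum_{t=s}^{\tau'-1}Q'_s\cdots Q'_t+\phi\,Q'_s\cdots Q'_{\tau'-1}\Big]. \tag{13}$$

We claim that the bracket is always at least $\sum_{t=s}^{\tau-1}Q_s\cdots Q_t$. This is clear if the choices in the two runs agree before $\tau$. Otherwise, let $v<\tau$ be the first slot in which they differ. The other sources have made the same observations in both runs, so only $m$ changes its choice. Slot $v$ is regular in the real run, so in the forced run $m$ either collides or chooses a channel $n>M$. Thus $\tau'=v$ and $\phi\ge1/2\ge q/(1-q)$, which proves the claim.

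The claim accounts for every product in $J_T(\hat\sigma)$ that avoids the irregular slots. The products containing a given irregular slot $s$ sum to at most $Mq/(1-q)^2\le1/2$. For that $s$, the brackets in (13) have not yet been used, and their sum over $m$ is at least $1/2$. ∎

### E. Proof of Theorem 5

We first find nearby instances on which no policy can do well simultaneously. A category argument then produces one fixed instance. Fix the policy, and write $\mathcal R_\lambda$ for its regret.

**Lemma 6 (Two Nearby Instances).** *For every non-empty open interval $Y\subset(0,1)$, there is a constant $c_Y>0$ with the following property. For arbitrarily large $T$, some endpoint $\lambda$ of the plateau of a rational in $Y$ satisfies $\mathcal R_\lambda(T)\ge c_Y\sqrt T/\log^2T$.*

*Proof.* Choose $u/v<u'/v'$ in $Y$ with $u'v-uv'=1$. Put
$$(j_n,k_n)=(nu+u',\,nv+v'),\qquad\rho_n=j_n/k_n,\qquad\omega=\omega(u,v)<1.$$
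The integer pairs with $u/v<j/k\le\rho_n$ and $k>0$ are exactly $i(u,v)+i'(j_n,k_n)$ with $i\ge0$ and $i'\ge1$. Summing (12) over them shows that their plateaus have total length $O(n\omega^n)$. The plateau of $\rho_n$ alone has length $\Omega(n\omega^n)$.

Let $[\lambda^-,\lambda^\circ]$ be the plateau of $\rho_{n+1}$, and let $\lambda^+$ be the right endpoint of the plateau of $\rho_n$. Then $\Delta=\lambda^+-\lambda^-=\Theta(n\omega^n)$, and both plateaus have length $\Theta(\Delta)$.

By (11), $g'(\lambda)=\ell'-\kappa\eta\rho(\lambda)$. Since $\rho_n-\rho_{n+1}=\Theta(n^{-2})$, the average slope of $g$ drops by $\Omega(n^{-2})$ from $[\lambda^-,\lambda^\circ]$ to $[\lambda^\circ,\lambda^+]$. Writing $\lambda^\circ=\nu\lambda^-+(1-\nu)\lambda^+$, we get
$$\Gamma:=g(\lambda^\circ)-\nu g(\lambda^-)-(1-\nu)g(\lambda^+)=\Omega(\Delta/n^2).$$

Take $K_0$ at $\lambda_1$, so that (2) holds throughout $I$. For a schedule $\sigma$, put
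$$X^\pm(\sigma)=J_T(\sigma;\lambda^\pm)-Tg(\lambda^\pm)+K_0\ge0.$$
By (1), $J_T(\sigma;\lambda)$ is convex in $\lambda$. Applying (2) at $\lambda^\circ$ gives $X^-(\sigma)+X^+(\sigma)\ge T\Gamma$ for every $\sigma$.

Let $P^\pm$ be the laws of the run up to $T=\lceil\Delta^{-2}\rceil$ under $\lambda^\pm$. Channel $M$ produces at most one outcome per slot. The chain rule therefore gives
$$\mathrm{KL}(P^-,P^+)\le\frac{T\Delta^2}{\lambda^+(1-\lambda^+)}=O(1).$$
The Bretagnolle–Huber inequality [16, Ch. 14] states that $\int\min(dP^-,dP^+)\ge\frac12\exp(-\mathrm{KL}(P^-,P^+))$. Together with Lemma 5, it yields
$$\mathcal R_{\lambda^-}(T)+\mathcal R_{\lambda^+}(T)+2K_0\ge\mathbb E^-[X^-(\hat\sigma)]+\mathbb E^+[X^+(\hat\sigma)]=\Omega(T\Gamma)=\Omega(\sqrt T/n^2).$$
Finally, $\log T=\Theta(n)$. ∎

*Proof of Theorem 5.* Let $\mathcal K$ be the compact set obtained from $I$ by deleting the interiors of the plateaus. The function $\rho$ is not constant on any neighbourhood in $I$ of a point of $\mathcal K$. Each such neighbourhood therefore contains $\rho^{-1}(Y)$ for some non-empty open interval $Y$.

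By Lemma 6, for each $T_0\ge2$ the set
$$\big\{\lambda\in\mathcal K:\ \mathcal R_\lambda(T)>\sqrt T/\log^3T\ \text{ for some }T\ge T_0\big\}$$
is dense in $\mathcal K$. It is also open in $\mathcal K$, because $\mathcal R_\lambda(T)$ is continuous in $\lambda$. By Baire's theorem, these sets have a common point. ∎

## VI. Conclusion

The period of an optimal schedule can be bounded in terms of the number of sources exactly when there are at most three. With five or more sources, a periodic optimal schedule need not exist, and polylogarithmic regret on every instance is impossible.

Our aperiodic instances use one perfect channel and form a null set, although arbitrarily long periods are needed on open sets. We have not determined whether aperiodicity can be forced with four sources, or when every channel is imperfect.
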